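# The Limits of Click Efficiency: A Classification of Click Models for Sorting and Second Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Search engines sort ads by a score and charge each advertiser the least bid that keeps its position. This design is justified in two click models: the position model, and the cascade model behind Click Efficiency (CE) ranking. In both, sorting is optimal and the auction has an equilibrium with the VCG outcome. We determine all click models with these properties.

Clicks may depend arbitrarily on the displayed list, provided that there are at least two slots, displayed ads receive clicks, and moving up strictly helps. Equilibria are pure, with complete information and no overbidding, and do not use ties to block deviations. When there are more ads than slots, we prove that some choice of per-ad scores gives a VCG equilibrium for all values if and only if the click model is *memoryless*. The same holds with a slot for every ad, if the scores are required to rank optimally. We list all memoryless models. They include users with geometric reading times and non-geometric patience, and only the position and cascade models among them satisfy the examination hypothesis.

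We also characterize the models in which sorting is optimal and, among these, the models in which the optimally ranking auction always has an efficient equilibrium. Its efficient equilibria can always reach the VCG revenue only in memoryless models. Adding an arbitrarily small fraction of patient users to a cascade model can remove almost all of their revenue.

## 1. Introduction

Documents and ads are ranked by giving each entity a score and sorting. For documents this goes back to the probability ranking principle [Robertson 1977]. For ads, sorting is combined with second prices in the generalized second price (GSP) auction. Edelman et al. [2007] and Varian [2007] showed that in the position model, GSP has an equilibrium with the ranking and payments of the Vickrey–Clarke–Groves (VCG) mechanism.

Balakrishnan and Kambhampati [2011] obtained the same conclusions for a user who may abandon the list. They sort by Click Efficiency, the ratio of an entity's stand-alone utility to the probability that browsing ends at it. By restricting its parameters they derive a taxonomy of ranking functions and auctions. That taxonomy lists special cases of one click model. It leaves open which other models admit an optimal sort, and in which of them second prices work.

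We answer both questions. Throughout, there are $n$ entities and $K$ slots, with $2\le K\le n$. Click models are *regular*: displayed entities receive clicks, and moving up strictly helps. An entity's clicks may depend on the identity and order of all the displayed entities, above or below it. Equilibria satisfy Varian's inequalities and involve no overbidding (Section 6.1).

**Ranking:** An optimal ranking can be found by pairwise comparisons exactly when clicks are weighted marginals of a submodular function. We call these models *sortable*. Each has a natural extension of CE ranking, and hence a *CE auction*. A sortable model is *memoryless* if the clicks on an entity are a constant of that entity times a common function of the set formed by it and the entities above it.

**Ad Placement:** Our main result concerns auctions that sort by arbitrary per-ad scores and charge the next price. Suppose that $K<n$, or that the auction ranks optimally for the submitted bids. Then *the auction has a VCG equilibrium for every value vector if and only if the model is memoryless and the auction is its CE auction.* If clicks also factor into an attractiveness and a view probability, the model must be a position model or, when $K=n$, a cascade model. Under these assumptions, the two known equilibrium theorems are the only ones possible.

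Our contributions to ranking are:

1. A characterization of sortable models (Theorem 1).
2. A complete list of memoryless models (Theorem 2), and a description of their users when there are unlimited copies of finitely many kinds of entities (Theorem 3).
3. A proof that position and cascade models are the only memoryless models satisfying the examination hypothesis (Theorem 4).

Our contributions to ad placement are:

1. An exact condition for the CE auction of a sortable model to have efficient equilibria for all values (Theorem 5).
2. A proof that these equilibria can always earn the VCG revenue exactly in the memoryless models (Theorem 6). In other models the loss can be almost total (Corollary 2).
3. For $K<n$, a proof that VCG equilibria for all values force sortability and the CE scores (Theorem 7).

Section 2 reviews related work and Section 3 defines the models. Sections 4 and 5 treat ranking. Section 6 treats auctions in sortable models, and Section 7 removes the assumption of sortability. Full proofs are in the Appendix.

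## 2. Related Work

The cascade model for ads and its optimal order are due to Aggarwal et al. [2008] and Kempe and Mahdian [2008]. Balakrishnan and Kambhampati [2011] combine this order with second prices and construct a VCG equilibrium when every ad is displayed. Our construction contains theirs, as well as that of Edelman et al. [2007] and Varian [2007].

The closest negative results concern particular families of models. Gomes et al. [2009] show that in an ordered search model with limited slots, no scoring rule always implements the VCG outcome. Aggarwal et al. [2006] show that weighted rankings and VCG can disagree when click rates are not separable. Cavallo and Wilkens [2014] consider rates without externalities and an auction that rescores the ads at each slot. For two slots, they show that separability is essentially necessary for the VCG outcome. We keep one scoring function per ad, but allow any number of slots and arbitrary externalities, and obtain exact conditions.

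Giotis and Karlin [2008], Roughgarden and Tardos [2012] and Farina and Gatti [2017] bound the inefficiency of GSP in cascade models. Hummel and McAfee [2014] study externalities axiomatically, and Thompson and Leyton-Brown [2014] compute equilibria in several models.

We use two classical tools. Edmonds [1970] proved that sorting maximizes a linear function over a polymatroid. The converse for linear scores is also known [Morton et al. 2009], and Theorem 1 adds the reduction from arbitrary comparisons to linear scores. The potentials in Theorem 5 come from the cycle argument used by Rochet [1987].

Theorem 4 resembles the result of Rothkopf and Smith [1984] that only linear and exponential delay costs admit index rules in scheduling. The users of Section 5.2 are related to those of Cooper [1968], who seek a given number of results, and of Smucker and Clarke [2012], whose attention decays with time.

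## 3. Click Model

Let $N$ be a set of $n$ entities. We write $[k]=\{1,\dots,k\}$, $S+i=S\cup\{i\}$ and $S-i=S\setminus\{i\}$. The indicator vector of $S$ is $\mathbf 1_S$.

A *ranking* $\sigma$ is an ordering of $N$. Its first $K$ entities are *displayed*, and their sequence is the *slate*. A click model specifies the expected number of clicks $x_i(\sigma)$ on each entity. All models in this paper are *regular*, meaning:

1. $x_i(\sigma)$ depends only on the slate. It is positive if $i$ is displayed and zero otherwise.
2. If $j$ is directly below a displayed entity, exchanging the two strictly increases $x_j$.

A model satisfies the *examination hypothesis* if $x_i(\sigma)=c_iV(P)$, where $P$ is the sequence above $i$ and $V(\emptyset)=1$. Thus the probability of viewing a position does not depend on the entity in it. There are two standard examples.

- In a **position model**, $V(P)$ depends only on the length of $P$.
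- In a **cascade model**, $K=n$ and $V(P)=\prod_{j\in P}(1-\mu_j)$, with $0<\mu_j<1$.

Balakrishnan and Kambhampati use the cascade model with $\mu_j=c_j+\gamma_j$, where $\gamma_j$ is the abandonment probability. We do not require $\mu_j\ge c_j$.

## 4. Optimal Ranking

Given utilities $u_i\ge0$ per click, a ranking is *optimal* if it maximizes $\sum_i u_ix_i(\sigma)$. We denote the maximum by $W(u)$.

A *comparison rule* assigns a ranking to every positive vector $u$, so that the relative order of $i$ and $j$ depends only on $(u_i,u_j)$. The rule may depend on the click model in any way. Sorting by arbitrary scores, with a fixed order for ties, is an example.

**Theorem 1 (Sortable Models).** *For a regular click model the following are equivalent.*

*(a) Some comparison rule always returns an optimal ranking.*

*(b) There are weights $w_i>0$ and a set function $f$ with $f(\emptyset)=0$ such that, with $S$ the set above $i$,*
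$$x_i(\sigma)=w_i\,z_i(S),\qquad z_i(S)=f(S+i)-f(S). \tag{1}$$

*In this case $f$ is monotone and submodular, and every sort by decreasing $w_iu_i$ is optimal. Every rule as in (a) puts $i$ above $j$ when $w_iu_i>w_ju_j$. If the numbers $w_iu_i$ are distinct and positive, the optimal slate is unique.*

*Proof Sketch:* Letting all but two utilities tend to zero shows that each comparison has a linear threshold. Transitivity makes the thresholds ratios of weights. Then $f(S)$ is the optimum for utilities $1/w_i$ on $S$. See Appendix A-1. □

We call such a model *sortable*. Equation 1 implies, for distinct $i,j\notin S$,
$$z_i(S)+z_j(S+i)=z_j(S)+z_i(S+j). \tag{2}$$
The case $S=\emptyset$ determines $w_i/w_j$, so the weights are unique up to a common factor.

In a cascade model, $w_i=c_i/\mu_i$ and $f(S)=1-\prod_{j\in S}(1-\mu_j)$, so $w_iu_i$ is Click Efficiency. We keep the name CE for this score in every sortable model.

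Put $\theta_i=w_iu_i$, and regard $W$ as a function of $\theta$ when convenient. If $\theta_1\ge\dots\ge\theta_n$ and $\theta_{n+1}=0$, then
$$W(\theta)=\sum_{k=1}^n(\theta_k-\theta_{k+1})f([k]). \tag{3}$$

## 5. Ranking Taxonomy

Table I shows the classes that we obtain. Each row is contained in the one above it.

| Click models | Property that characterizes them |
|---|---|
| Sortable | A comparison rule is optimal |
| Sortable, satisfying Inequality 7 | Also, the CE auction always has an efficient equilibrium |
| Memoryless | Also, some efficient equilibrium always earns at least the VCG revenue |
| Position or cascade | Also, the examination hypothesis holds |

*Table I. Taxonomy of regular click models.*

### 5.1 Memoryless Models

A sortable model is **memoryless** if there are numbers $a_i>0$ and a function $h$ on nonempty sets such that
$$z_i(S)=a_i\,h(S+i)\qquad\text{for all } i\notin S. \tag{4}$$
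For comparison, a sortable model satisfies the examination hypothesis exactly when $z_i(S)=m_iV(S)$, where $m_i=c_i/w_i$. The difference is whether an entity's own use of attention is counted before its click or after it.

A position model is memoryless, with $w_i=c_i$ and $a_i=1$. A cascade model is memoryless, with $a_i=\mu_i/(1-\mu_i)$ and $h(A)=\prod_{j\in A}(1-\mu_j)$. The next theorem lists all memoryless models.

**Theorem 2 (Parameters).** *Fix weights $w_i>0$, numbers $0<a_1\le\dots\le a_n$, and numbers $\lambda_1>\dots>\lambda_K>0$. There is exactly one regular memoryless model with these $w$ and $a$ and with $h([k])=\lambda_k$ for $k\le K$. Up to renumbering, every regular memoryless model arises in this way.*

*Proof Sketch:* Equation 2 expresses every $h(A)$ as an average of the values $h([k])$. A polynomial construction shows that these values can be chosen freely. See Appendix A-2. □

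### 5.2 Users with an Attention Budget

Suppose that the user has a random budget $B\in\{1,2,\dots,\infty\}$ of units of attention, and let $\lambda_t=\Pr(B\ge t)$. Entity $i$ demands $T_i$ units, and all these variables are independent. The user reads from the top until the budget is spent. Each unit spent on $i$ yields $w_i$ expected clicks. Then Equation 1 holds with $f(S)=\mathbb E\min(B,T_S)$, where $T_S=\sum_{i\in S}T_i$.

**Quota Models:** Here $T_i$ is one with probability $m_i\in(0,1]$ and zero otherwise. The user leaves after $B$ entities have engaged her. We have $z_i(S)=m_i\,\mathbb E\lambda_{T_S+1}$, so the examination hypothesis holds.

**Reading-Time Models:** Here $T_i$ is geometric on $\{1,2,\dots\}$ with mean $a_i\ge1$. Since $\Pr(T_i\ge t)=a_i\Pr(T_i=t)$,
$$z_i(S)=\sum_{t\ge1}\Pr(T_i\ge t)\,\mathbb E\lambda_{T_S+t}=a_i\,\mathbb E\lambda_{T_{S+i}}.$$
These models are therefore memoryless, and the name comes from the geometric distribution.

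Both families are regular, with $K=n$, if $\lambda$ is positive and strictly decreasing. Reading-time models are regular with $K$ slots if $\lambda_1>\dots>\lambda_K>\lambda_{K+1}=0$.

There are no other examples if entities can be copied. An *open market* has finitely many kinds of entities, infinitely many entities of each kind, and $K\in\{2,3,\dots,\infty\}$. The clicks on $i$ below a finite set $S$ depend only on the kind of $i$ and the number of entities of each kind in $S$. A *submarket* is a finite set of $n\ge2$ entities, with $\min(K,n)$ slots.

**Theorem 3 (User Behavior).** *Consider an open market whose submarkets are all regular and sortable. If they are all memoryless, the market follows a reading-time model. If they all satisfy the examination hypothesis, it follows a quota model.*

*Proof Sketch:* Take one extreme kind as the unit of attention. By Equation 2, every entity acts like a random number of copies of this kind. See Appendix A-3. □

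### 5.3 Position and Cascade Models

**Theorem 4 (Dichotomy).** *A regular model is memoryless and satisfies the examination hypothesis if and only if it is a position model, or $K=n$ and it is a cascade model.*

*Proof Sketch:* The two factorizations make $V$ a product of a position factor and entity factors. By Equation 2, either the entity factors are equal or the position factor is geometric. See Appendix A-4. □

## 6. Applying the Taxonomy to Ad Placement

### 6.1 Pricing and Equilibrium

Advertiser $i$ has value $v_i\ge0$ per click and bids $b_i$. A *next-price auction* has a scoring function $s_i$ for each ad, which is an increasing bijection of $[0,\infty)$. These functions may depend on the click model but not on the values. Ads are sorted by $s_i(b_i)$. If $j$ is directly below $i$, then $i$ pays $s_i^{-1}(s_j(b_j))$ per click. The last ad in the ranking pays zero.

We identify auctions with the same rankings and prices. The *CE auction* of a sortable model has $s_i(b)=w_ib$.

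An **equilibrium** consists of bids $0\le b_i\le v_i$ and a ranking sorted by score, such that no advertiser gains by moving to another position and paying the price set by the ad then below it. These are the inequalities of Varian [2007]. When scores are distinct and positive, they say exactly that the bids form a pure Nash equilibrium. With ties, they give a Nash equilibrium when ties are broken as in the ranking. They exclude equilibria that survive only because a tie makes some position unreachable.

An equilibrium is *efficient* if its ranking is optimal for $v$. Let $v^{-i}$ be $v$ with $v_i$ replaced by zero. A *VCG equilibrium* is an efficient equilibrium in which every advertiser has its VCG profit $W(v)-W(v^{-i})$.

For the rest of this section, consider the CE auction of a sortable model. Number the ads in ranking order and put
$$\theta_i=w_iv_i,\qquad \beta_i=w_ib_i,\qquad \beta_{n+1}=0,\qquad Z_{ij}=z_i([j]-i).$$
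An equilibrium is then a vector $\beta_1\ge\dots\ge\beta_n\ge0$ with $\beta\le\theta$ and
$$Z_{ii}(\theta_i-\beta_{i+1})\ \ge\ Z_{ij}(\theta_i-\beta_{j+1})\qquad(1\le i\le n,\ 0\le j\le n). \tag{5}$$
The cases $j>i$ are downward moves and the cases $j<i-1$ are upward moves. The case $j=i-1$ follows from $\beta_i\ge\beta_{i+1}$.

If $\theta$ is in decreasing order, Equation 3 gives the VCG profit
$$W(\theta)-W(\theta^{-i})=\sum_{k\ge i}(\theta_k-\theta_{k+1})Z_{ik}. \tag{6}$$

**Theorem 5 (Efficient Equilibrium).** *The CE auction of a regular sortable model has an efficient equilibrium for every value vector if and only if, for every slate (numbered $1,\dots,K$) and every permutation $\pi$ of $[K]$,*
$$\prod_{i=1}^K Z_{ii}\ \ge\ \prod_{i=1}^K Z_{i\pi(i)}. \tag{7}$$
*An equivalent condition is that every slate has positive numbers $y_1,\dots,y_K$ with*
$$Z_{ii}\,y_i\ \ge\ Z_{ij}\,y_j\qquad(i,j\in[K]). \tag{8}$$
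*For $\theta_1\ge\dots\ge\theta_n$, an efficient equilibrium is then given by $\beta_i=\theta_i$ for $i=1$ and for $i>K$, and*
$$\beta_i=\theta_i-\frac{y_{i-1}}{y_i}(\theta_i-\beta_{i+1})\qquad(2\le i\le K). \tag{9}$$

*Proof Sketch:* For a fixed ranking, the equilibrium conditions are linear in values and bids together. It is therefore enough to consider $\theta=\mathbf 1_{[k]}$, where they reduce to Inequality 8. See Appendix A-5. □

For quota models this becomes a condition on patience.

**Corollary 1.** *Fix a budget distribution with $\lambda$ positive and strictly decreasing. The CE auction has an efficient equilibrium for all values, in all quota models with this budget, if and only if the hazard rate $1-\lambda_{t+1}/\lambda_t$ is non-increasing in $t$.*

The proof is in Appendix A-6.

### 6.2 Comparison with the VCG Mechanism

**Theorem 6 (Revenue Equivalence).** *For the CE auction of a regular sortable model, the following are equivalent.*

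*(a) Every value vector has an efficient equilibrium earning at least the VCG revenue.*

*(b) Every value vector has a VCG equilibrium.*

*(c) The model is memoryless.*

*In this case Equation 9 with $y_j=1/h([j])$ gives a VCG equilibrium.*

*Proof Sketch:* Give $K$ ads equal weighted values, and the others value zero. Each of the $K$ ads can secure its VCG profit by moving to the last slot. Under (a), none can earn more. Comparing the two orders of an adjacent pair then gives Equation 4. See Appendix A-7. □

In a cascade model the bids below the top satisfy $\beta_i=c_iv_i+(1-\mu_i)\beta_{i+1}$, which is the equilibrium of Balakrishnan and Kambhampati. In a position model they are the bids of Edelman et al. and Varian.

Revenue equivalence can fail badly for a mixture of users, even if it holds for each type of user alone.

**Corollary 2.** *For every $\varepsilon\in(0,1)$ there is a cascade model with three ads and the following property. If a fraction $\varepsilon$ of its users have their abandonment probabilities set to zero, the model remains sortable and its CE auction has efficient equilibria for all values. However, for some values every efficient equilibrium earns less than $\varepsilon$ times the VCG revenue.*

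The proof is in Appendix A-8.

## 7. Ad Placement with Arbitrary Mutual Influences

So far we have assumed that the auction ranks optimally for the submitted bids. An auction without this property might still produce the VCG outcome, because equilibrium bids need not be in the order of the values. The next theorem rules this out when there are more ads than slots.

**Theorem 7 (Necessity of Click Efficiency).** *Let $K<n$. Consider any regular click model and any next-price auction. If every value vector has a VCG equilibrium, then the model is sortable and the auction is its CE auction.*

*Proof Sketch:* Competition from undisplayed ads forces the scores to be linear. Widely separated values then show that an ad's clicks cannot depend on the ads below it. A telescoping sum of VCG profits shows that all slates have the same total of weighted clicks. Finally, an ad followed only by ads of value zero pays nothing, which forces the total over any prefix to be independent of its order. See Appendix A-9. □

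**Corollary 3 (Classification).** *Consider a regular click model and a next-price auction. Assume that $K<n$, or that sorting by score maximizes $\sum_i b_ix_i(\sigma)$ for every bid vector. Then every value vector has a VCG equilibrium if and only if the model is memoryless and the auction is its CE auction. Under the examination hypothesis, the models that occur are exactly the position models and, for $K=n$, the cascade models.*

*Proof.* Sufficiency is Theorem 6. For necessity, we first show that the model is sortable and the auction is its CE auction. If $K<n$, this is Theorem 7. Under the other assumption, Theorem 1 gives sortability, and $w_ib_i>w_jb_j>0$ implies $s_i(b_i)\ge s_j(b_j)$. By continuity, $s_i(t/w_i)=s_j(t/w_j)$ for all $t$, so the auction is the CE auction. Now apply Theorems 6 and 4. □

## 8. Conclusion and Future Work

Among regular click models, optimal sorting corresponds to submodularity. For the resulting auction, efficient equilibria correspond to a product inequality and VCG revenue corresponds to memorylessness. With more ads than slots, no other choice of per-ad scores enlarges the class of models that always have a VCG equilibrium.

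For $K=n$, we have not classified the auctions that rank suboptimally and still have VCG equilibria. Equilibria with overbidding, and scores that change from slot to slot, are also outside our results. It would be useful to bound the revenue loss by a suitable distance from the memoryless class, and to test reading-time models on click logs.

## References

Aggarwal, G., Feldman, J., Muthukrishnan, S., and Pál, M. 2008. Sponsored search auctions with Markovian users. In *WINE*. arXiv:0805.0766.

Aggarwal, G., Goel, A., and Motwani, R. 2006. Truthful auctions for pricing search keywords. In *ACM EC*.

Balakrishnan, R. and Kambhampati, S. 2011. Click Efficiency: A unified optimal ranking for online ads and documents. arXiv:1107.1660.

Cavallo, R. and Wilkens, C. A. 2014. GSP with general independent click-through-rates. In *WINE*. arXiv:1410.3048.

Cooper, W. S. 1968. Expected search length. *American Documentation 19*.

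Edelman, B., Ostrovsky, M., and Schwarz, M. 2007. Internet advertising and the generalized second-price auction. *American Economic Review 97*.

Edmonds, J. 1970. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.

Farina, G. and Gatti, N. 2017. Adopting the cascade model in ad auctions: Efficiency bounds and truthful algorithmic mechanisms. *JAIR 59*.

Giotis, I. and Karlin, A. R. 2008. On the equilibria and efficiency of the GSP mechanism in keyword auctions with externalities. In *WINE*.

Gomes, R., Immorlica, N., and Markakis, E. 2009. Externalities in keyword auctions: An empirical and theoretical assessment. In *WINE*.

Hummel, P. and McAfee, R. P. 2014. Position auctions with externalities and brand effects. arXiv:1409.4687.

Kempe, D. and Mahdian, M. 2008. A cascade model for externalities in sponsored search. In *WINE*.

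Morton, J., Pachter, L., Shiu, A., Sturmfels, B., and Wienand, O. 2009. Convex rank tests and semigraphoids. *SIAM Journal on Discrete Mathematics 23*.

Robertson, S. E. 1977. The probability ranking principle in IR. *Journal of Documentation 33*.

Rochet, J.-C. 1987. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics 16*.

Rothkopf, M. H. and Smith, S. A. 1984. There are no undiscovered priority index sequencing rules for minimizing total delay costs. *Operations Research 32*.

Roughgarden, T. and Tardos, É. 2012. Do externalities degrade GSP's efficiency? In *Ad Auctions Workshop*.

Smucker, M. D. and Clarke, C. L. A. 2012. Time-based calibration of effectiveness measures. In *SIGIR*.

Thompson, D. R. M. and Leyton-Brown, K. 2014. Computational analysis of perfect-information position auctions. arXiv:1408.0703.

Varian, H. R. 2007. Position auctions. *International Journal of Industrial Organization 25*.

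## APPENDIX

### A-1 Proof of Theorem 1

**(a) implies (b).** Fix $u_i>0$ and give all other entities utility $\varepsilon$. Moving $i$ to the top strictly increases its clicks, and there are finitely many rankings. So for small $\varepsilon$, every optimal ranking starts with $i$. The rule therefore puts $i$ above any entity of utility $\varepsilon$, whatever the remaining utilities are.

Fix $i\ne j$ and give the other entities utility $\varepsilon$. Their relative order does not depend on $(u_i,u_j)$. Choose a sequence $\varepsilon\to0$ along which this order is a fixed $\tau$. For each $(u_i,u_j)$, the rule eventually returns $(i,j,\tau)$ or $(j,i,\tau)$, according to its comparison of $i$ and $j$. Define
$$r_{ij}=\frac{x_i(i,j,\tau)-x_i(j,i,\tau)}{x_j(j,i,\tau)-x_j(i,j,\tau)}>0.$$
By optimality in the limit, the rule puts $i$ above $j$ if $r_{ij}u_i>u_j$, and below $j$ if $r_{ij}u_i<u_j$. In particular $r_{ji}=1/r_{ij}$.

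Suppose that $r_{ij}r_{jk}r_{ki}>1$. Take $u_j$ slightly below $r_{ij}u_i$, and $u_k$ slightly below $r_{jk}u_j$. The three comparisons then form a cycle, which is impossible. Reversing the triple excludes a product below one. Hence $r_{ij}=w_i/w_j$ for some positive weights.

The sort by $w_iu_i$ is thus optimal when these numbers are distinct and positive. By continuity, every such sort is optimal for every $u\ge0$. Let $f(S)$ be the optimum when $u_i=1/w_i$ on $S$ and $u_i=0$ elsewhere. Every ranking that starts with the members of $S$ is such a sort, so it satisfies $\sum_{i\in S}x_i(\sigma)/w_i=f(S)$. Subtracting this identity for consecutive prefixes gives Equation 1.

**(b) implies (a).** Regularity gives $z_i(S)\ge z_i(S+j)\ge0$, and the first inequality is strict if $|S|<K$. So $f$ is monotone and submodular.

Number the entities by decreasing $\theta_i=w_iu_i$. The utility of any ranking $\sigma$ is
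$$\sum_k(\theta_k-\theta_{k+1})\sum_{i\le k}x_i(\sigma)/w_i .$$
In the inner sum, delete the entities outside $[k]$ from the set above each $i$. This cannot decrease any term, and the resulting sum telescopes to $f([k])$. The sorted ranking attains all these bounds. This proves its optimality and Equation 3.

If the $\theta_i$ are distinct and positive, an optimal $\sigma$ attains every bound. Thus $x_k(\sigma)/w_k=z_k([k-1])$ for every $k$. By induction and the strict inequality above, $k$ is in position $k$ for all $k\le K$. □

### A-2 Proof of Theorem 2

For clicks of the form in Equation 4, Equation 2 reads
$$h(S+i)=\frac{a_j}{a_i}\,h(S+j)+\Big(1-\frac{a_j}{a_i}\Big)h(S+i+j). \tag{A-1}$$
Conversely, this identity makes the sum of the $z_i$ along an ordering of a set invariant under adjacent exchanges. That sum then defines a function $f$ satisfying Equation 1.

**Uniqueness.** Suppose that a nonempty set $A$ is not of the form $[k]$. Choose $j<i$ with $i\in A$ and $j\notin A$. Equation A-1 writes $h(A)$ as a convex combination of $h(A-i+j)$ and $h(A+j)$, with positive weight on the first. Each replacement either enlarges the set, or keeps its size and reduces the sum of its indices. Repeating therefore ends with
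$$h(A)=\sum_{k\ge|A|}p_k(A)\,h([k]),\qquad p_k(A)\ge0,\quad p_{|A|}(A)>0, \tag{A-2}$$
where the coefficients do not depend on $h$. Regularity requires $h([k])=0$ for $k>K$, so $h$ is determined.

**Existence.** Put $\lambda_k=0$ for $k>K$, and $Q_A(t)=\prod_{l\notin A}(1+a_lt)$. The polynomials $Q_{[1]},\dots,Q_{[n]}$ have degrees $n-1,\dots,0$. So there is a linear functional $L$, on polynomials of degree less than $n$, with $L(Q_{[k]})=\lambda_k$. Define $h(A)=L(Q_A)$. The identity
$$a_i(1+a_jt)=a_j(1+a_it)+(a_i-a_j)$$
gives Equation A-1. By Equation A-2, $h(A)$ is positive for $|A|\le K$ and zero otherwise.

For $|A|\ge2$ put $g(A)=L(tQ_A)$. Then $h(A-i)-h(A)=a_ig(A)$ for $i\in A$. In particular $g([k])=(\lambda_{k-1}-\lambda_k)/a_k$. The function $g$ also satisfies Equation A-1, and hence Equation A-2. So $g(A)>0$ for $2\le|A|\le K+1$, which is the second regularity condition.

Finally, in any regular memoryless model, regularity gives $h([1])>\dots>h([K])>0$. So every such model is on the list. □

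### A-3 Proof of Theorem 3

Equation 2 with $S=\emptyset$ determines $w_i/w_j$ from the kinds of $i$ and $j$. These ratios are consistent, since any three entities lie in a submarket. So one weight per kind serves for the whole market. The same applies to $a_i/a_j=z_i(\{j\})/z_j(\{i\})$ in the first case, and to $m_i=z_i(\emptyset)$ in the second. Thus $h$ or $V$ is defined on the whole market and depends only on kinds. Write $o^t$ for $t$ new entities of kind $o$.

**Memoryless case.** Scale $a$ so that its minimum is one, attained by kind $o$. Scale $w$ so that $h(o^1)=1$. Then $\lambda_t=h(o^t)$ is non-increasing with $\lambda_1=1$, so it defines a budget distribution. With $p=1/a_i$, applying Equation A-1 $r$ times gives
$$h(S+i)=\sum_{t=1}^r p(1-p)^{t-1}h(S+o^t)+(1-p)^r\,h(S+o^r+i).$$
The last term is at most $(1-p)^rh(S+i)$, which tends to zero. So $h(S+i)=\mathbb E\,h(S+o^{T_i})$, with $T_i$ geometric of mean $a_i$. Replacing the members of $A$ one at a time gives $h(A)=\mathbb E\lambda_{T_A}$.

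**Examination case.** Scale $w$ so that the largest $m_i$ is one, attained by kind $o$. Put $\lambda_{t+1}=V(o^t)$. Equation 2 gives
$$V(S+i)=(1-m_i)V(S)+m_iV(S+o^1).$$
Replacing the members of $S$ one at a time gives $V(S)=\mathbb E\lambda_{T_S+1}$, with $T_i$ Bernoulli of mean $m_i$. □

### A-4 Proof of Theorem 4

Section 5.1 showed that position and cascade models are memoryless. Conversely, suppose that $z_i(S)=m_iV(S)=a_ih(S+i)$, and put $q_i=m_i/a_i$. For distinct $i,j\notin S$,
$$q_iV(S+j)=h(S+i+j)=q_jV(S+i).$$
So $V(S)/\prod_{i\in S}q_i$ is unchanged when one member of $S$ is exchanged for a non-member. Hence, for $|S|<n$,
$$V(S)=\ell_{|S|}\prod_{i\in S}q_i,$$
where $\ell_0=1$, and $\ell_k>0$ exactly when $k<K$. If all the $q_i$ are equal, this is a position model.

Otherwise fix $i,j$ with $q_i\ne q_j$. For $0\le k\le\min(K-1,n-2)$, put $r_k=\ell_{k+1}/\ell_k$. Equation 2, for a set of size $k$ avoiding $i$ and $j$, gives
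$$m_i-m_j=r_k\,(m_iq_j-m_jq_i).$$
The bracket is nonzero, since otherwise $m_i=m_j$ and then $q_i=q_j$. So every $r_k$ equals $r_0$, which is positive because $K\ge2$.

If $K<n$, then $r_{K-1}=0$, a contradiction. Hence $K=n$ and $V(S)=\prod_{i\in S}r_0q_i$. Regularity gives $0<r_0q_i<1$, so this is a cascade model. □

### A-5 Proof of Theorem 5

**Lemma 1.** *Suppose that every value vector has an efficient equilibrium. For every set $A$ of $K$ ads and every ordering of $A$, the vector $\theta=\mathbf 1_A$ has an equilibrium with that slate. If the efficient equilibria can always be chosen to earn at least the VCG revenue, so can this one.*

*Proof.* Approach $\mathbf 1_A$ by vectors with distinct positive coordinates whose $K$ largest are on $A$, in the given order. By Theorem 1, their efficient equilibria have the given slate. Bids are bounded by values. So along a subsequence the whole ranking is constant and the bids converge. The equilibrium conditions and the revenue comparison are weak inequalities between continuous functions, and hold in the limit. □

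Note that $Z_{ij}>0$ for $i,j\in[K]$, since $|[j]-i|<K$.

**Step 1: Inequalities 7 and 8 are equivalent.** Multiplying Inequality 8 over the pairs $(i,\pi(i))$ gives Inequality 7.

Conversely, give the arc $i\to j$ on $[K]$ the gain $Z_{ij}/Z_{ii}$. By Inequality 7, the product of the gains on any cycle is at most one. So there is a largest product $y_i$ over walks from $i$ to $K$. Prepending an arc to a walk shows that $y_i\ge(Z_{ij}/Z_{ii})y_j$.

**Step 2: Necessity.** Apply Lemma 1 to the slate $1,\dots,K$. There is no overbidding, so $\beta_{K+1}=0$. Put $y_j=1-\beta_{j+1}$. Inequality 5 gives Inequality 8. Its case $j=K$ gives $y_i\ge Z_{iK}/Z_{ii}>0$.

**Step 3: Sufficiency.** Number the ads by decreasing $\theta$, and take $y$ for the slate $1,\dots,K$. Since $Z_{i,i-1}=Z_{ii}$, Inequality 8 gives $y_1\le\dots\le y_K$. For each $k$ we construct an equilibrium for $\mathbf 1_{[k]}$ with ranking $1,\dots,n$.

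If $k>K$, take $\beta=\mathbf 1_{[k]}$. All profits are zero. The right side of Inequality 5 is at most zero, because $\beta_{j+1}=1$ for $j<k$ and $Z_{ij}=0$ for $j\ge k$.

If $k\le K$, take $\beta_1=1$ and $\beta_{j+1}=1-y_j/y_k$ for $1\le j\le k$. All later bids are zero. These bids are non-increasing, nonnegative and at most the values. An ad $i>k$ has value and profit zero, and cannot gain. An ad $i\le k$ has profit $Z_{ii}y_i/y_k$. For this ad, the right side of Inequality 5 is:

- zero, if $j=0$;
- $Z_{ij}y_j/y_k$, if $1\le j\le k$;
- $Z_{ij}\le Z_{ik}$, if $j>k$.

By Inequality 8, each is at most the profit.

For a fixed ranking, all the equilibrium conditions are homogeneous linear inequalities in $(\theta,\beta)$. So the combination of these bid vectors with coefficients $\theta_k-\theta_{k+1}$ is an equilibrium for $\theta$. It is efficient by Theorem 1. Each of the bid vectors satisfies the linear formulas in the theorem, and hence so does the combination. □

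### A-6 Proof of Corollary 1

The condition on the hazard rate is $\lambda_{t+1}^2\le\lambda_t\lambda_{t+2}$ for all $t\ge1$.

**Necessity.** Take $n=t+2$, $m_1=\dots=m_{t+1}=1$ and $m_{t+2}=\delta$. Inequality 7 for the transposition of $t$ and $t+2$ is
$$\lambda_t\cdot\delta\lambda_{t+2}\ \ge\ \big((1-\delta)\lambda_{t+1}+\delta\lambda_{t+2}\big)\cdot\delta\lambda_{t+1}.$$
Divide by $\delta$ and let $\delta\to0$.

**Sufficiency.** Define $V(S)=\mathbb E\lambda_{T_S+1}$ for all $S\subseteq N$. For a fixed $S$, put $L_r=\mathbb E\lambda_{T_S+1+r}$. The condition on $\lambda$ and the Cauchy–Schwarz inequality give $L_1^2\le L_0L_2$. Expanding over $T_i$ and $T_j$,
$$V(S)V(S+i+j)-V(S+i)V(S+j)=m_im_j(L_0L_2-L_1^2)\ge0.$$
So the ratio $V(S)/V(S+i)$, which is at least one, does not increase as $S$ grows.

Take $y_j=1/V([j])$. Then $Z_{ij}y_j=m_iV([j]-i)/V([j])$. This equals $m_i$ for $j<i$. For $j\ge i$ it is at least $m_i$ and non-increasing in $j$. It is therefore largest at $j=i$, which is Inequality 8. □

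### A-7 Proof of Theorem 6

That (b) implies (a) is immediate.

**(c) implies (b).** Put $y_j=1/h([j])$ for $j\le K$. Since $h$ is non-increasing,
$$Z_{ij}y_j=a_i\,\frac{h([j]\cup\{i\})}{h([j])}\le a_i,$$
with equality for $j\ge i$. So Inequality 8 holds.

Consider the equilibrium for $\mathbf 1_{[k]}$ built in Appendix A-5. If $i\le k\le K$, ad $i$ has profit $Z_{ii}y_i/y_k=Z_{ik}$. If $k>K$, its profit is $0=Z_{ik}$. If $k<i$, its profit is zero. Combining these with coefficients $\theta_k-\theta_{k+1}$ gives the VCG profit in Equation 6.

**(a) implies (c).** Fix a set $A$ of $K$ ads and let $\theta=\mathbf 1_A$. The VCG profit of $i\in A$ is $d_i=z_i(A-i)>0$. The ads outside $A$ bid zero. So in any equilibrium that displays $A$, ad $i$ can obtain $d_i$ by moving to position $K$.

Revenue is $f(A)$ minus the sum of the profits. An equilibrium that displays $A$ and earns at least the VCG revenue therefore gives every $i\in A$ exactly $d_i$. By Lemma 1, such an equilibrium exists for every ordering of $A$.

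Take distinct $i,j\in A$, a set $S\subseteq A-i-j$, and an ordering that begins with $S,i,j$. Let $\beta'$ be the score directly below $j$, or zero if $j$ is last. Then $z_j(S+i)(1-\beta')=d_j$. By moving just below $j$, ad $i$ would face the same score. Hence
$$z_i(S+j)\,\frac{d_j}{z_j(S+i)}\le d_i .$$
The ordering that begins with $S,j,i$ gives the reverse inequality. Thus
$$\frac{z_i(S+j)}{z_j(S+i)}=\frac{d_i}{d_j}\qquad\text{for all }S\subseteq A-i-j. \tag{A-3}$$
Define $\rho_{ij}=z_i(\{j\})/z_j(\{i\})$. By the case $S=\emptyset$, the ratio in Equation A-3 equals $\rho_{ij}$. Since $A$ was arbitrary, this holds for every $S$ of size at most $K-2$ that avoids $i$ and $j$.

We next show that $\rho_{ij}=a_i/a_j$ for some positive numbers $a_i$. If $K\ge3$, any three ads lie in a common $A$, and Equation A-3 gives $\rho_{ij}\rho_{jk}\rho_{ki}=1$, which suffices. If $K=2$, then $f(D)=f(N)$ whenever $|D|\ge2$, and we can take $a_i=1/(f(N)-f(\{i\}))$.

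It follows that $z_i(D-i)/a_i$ is the same for all $i\in D$ when $|D|\le K$. When $|D|>K$, it is zero for all $i\in D$. Calling this common value $h(D)$ gives Equation 4. □

### A-8 Proof of Corollary 2

Let $0<\delta<1/2$ and $m=(1,\delta,1)$. Take click probabilities $c_i=\delta m_i$ and abandonment probabilities $\gamma_i=(1-2\delta)m_i$. When a fraction $\varepsilon$ of the users never abandon, the view probability is
$$V(S)=(1-\varepsilon)\prod_{i\in S}\big(1-(1-\delta)m_i\big)+\varepsilon\prod_{i\in S}(1-\delta m_i).$$
This is the quota model with $w_i=\delta$ and $\lambda_{t+1}=(1-\varepsilon)\delta^t+\varepsilon(1-\delta)^t$. By Cauchy–Schwarz, $\lambda_{t+1}^2\le\lambda_t\lambda_{t+2}$. So Corollary 1 gives efficient equilibria for all values.

Take $\theta=(3,2,1)$, for which the efficient ranking is $1,2,3$. Neither of the first two ads gains by moving down one position, so
$$V(\{1\})(2-\beta_3)\ge2V(\{1,3\}),\qquad 3-\beta_2\ge V(\{2\})(3-\beta_3).$$
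As $\delta\to0$, we have $V(\{2\})\to1$, and $V(S)\to\varepsilon$ for every $S$ containing 1 or 3. The first inequality gives $\beta_3\to0$, and the second then gives $\beta_2\to0$. Both limits are uniform over the efficient equilibria. Their revenue $\beta_2+\delta V(\{1\})\beta_3$ therefore tends to zero.

The VCG payment of ad 1 is at least the loss it causes to ad 3. This loss is $V(\{2\})-V(\{1,2\})$, which tends to $1-\varepsilon$. A small enough $\delta$ proves the claim. □

### A-9 Proof of Theorem 7

**Step 1: The scores are linear.** In any equilibrium,
$$s_j(v_j)\le s_i(v_i)\qquad\text{if $i$ is displayed and $j$ is not.} \tag{A-4}$$
Otherwise $j$ could move directly above $i$ and pay less than its value.

For an ad $i$, let $\tau_i$ be the $K$th largest of the numbers $s_j(v_j)$ with $j\ne i$. It exists because $K<n$. We claim that
$$W(v)>W(v^{-i})\iff s_i(v_i)>\tau_i. \tag{A-5}$$

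If $s_i(v_i)<\tau_i$, then Inequality A-4 shows that $i$ is not displayed in an efficient equilibrium. So $W(v)=W(v^{-i})$. The case $s_i(v_i)=\tau_i$ follows by continuity, or trivially if $v_i=0$.

If $s_i(v_i)>\tau_i$, lower $v_i$ slightly to obtain a vector $v'$ for which this still holds. By Inequality A-4, an efficient equilibrium for $v'$ displays $i$. Its ranking has strictly greater welfare at $v$, so $W(v)>W(v')\ge W(v^{-i})$. This proves the claim.

Fix $i\ne j$, values $v_i,v_j$, and $t>0$. Give $K-1$ other ads values so large that their scores exceed that of $j$ at both $v$ and $tv$. Give the remaining ads value zero. The left side of A-5 is invariant under scaling, so
$$s_i(v_i)>s_j(v_j)\iff s_i(tv_i)>s_j(tv_j).$$
Thus $s_i^{-1}\circ s_j$ is positively homogeneous, and hence linear. We can write $s_j(b)=s_1(w_jb)$ for positive weights $w_j$. The auction is then the one with scores $w_jb_j$.

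From now on use $\theta_i=w_iv_i$, and call $z_i=x_i(\sigma)/w_i$ the *weighted clicks* of $i$. The profit of $i$ is $z_i$ times the difference between $\theta_i$ and the next score.

**Step 2: Clicks do not depend on the ads below.** Suppose that in an equilibrium $j$ is directly below a displayed ad $i$. Exchanging them would raise the weighted clicks of $j$ from $z_j$ to some $z_j'>z_j$. Since $i$ does not overbid, $z_j\theta_j\ge z_j'(\theta_j-\theta_i)$. That is,
$$\theta_j\le\frac{z_j'}{z_j'-z_j}\,\theta_i. \tag{A-6}$$
Only finitely many such ratios occur. Fix $M>1$ greater than all of them. Call $\theta$ *steep* if $\theta_j>\theta_i$ implies $\theta_j\ge M\theta_i$. By Inequalities A-4 and A-6, every equilibrium for a steep vector displays ads with the $K$ largest values of $\theta$, in non-increasing order.

Take any slate, numbered $1,\dots,K$, and any $k\le K$. For $0<\varepsilon\le1$, put $\theta_l=M^{-l}$ for $l\le k$, put $\theta_l=\varepsilon M^{-l}$ for $k<l\le K$, and put $\theta_l=0$ otherwise. This vector is steep. Its efficient equilibrium therefore has the given slate, so the slate is optimal.

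Letting $\varepsilon\to0$ shows that the slate maximizes $\sum_{l\le k}M^{-l}z_l$. This sum is therefore the same for all slates that begin with $1,\dots,k$. So is the corresponding sum for $k-1$. Subtracting shows that $z_k$ depends only on the first $k$ entries of the slate.

For a sequence $P$ of at most $K$ ads, we can now define $G(P)$ as the total of their weighted clicks when $P$ is placed at the top.

**Step 3: All slates have the same total.** Fix a slate $1,\dots,K$, with weighted clicks $z_1,\dots,z_K$. For $0\le k\le K$ define the steep vector
$$\theta^{(k)}_l=\begin{cases}M^{K+1-l}&\text{if } l\le k,\\ 1&\text{if } l>k.\end{cases}$$
For $k\ge1$, a VCG equilibrium for $\theta^{(k)}$ begins with $1,\dots,k$. By Step 2, ad $k$ has weighted clicks $z_k$ in it. The next score is at most one. So the profit of $k$ is at least $z_k(M^{K+1-k}-1)$.

By A-5, setting coordinate $k$ of $\theta^{(k-1)}$ to zero does not change $W$. The VCG profit of $k$ at $\theta^{(k)}$ is therefore $W(\theta^{(k)})-W(\theta^{(k-1)})$. Summing over $k$,
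$$W(\theta^{(K)})-W(\mathbf 1_N)\ \ge\ \sum_{k=1}^K z_kM^{K+1-k}-\sum_{k=1}^Kz_k .$$
The first sum on the right equals $W(\theta^{(K)})$, because the efficient equilibrium for $\theta^{(K)}$ has our slate. Hence $\sum_kz_k\ge W(\mathbf 1_N)$. The reverse inequality holds by the definition of $W$. So $G(P)=W(\mathbf 1_N)$ for every slate $P$.

**Step 4: $G(P)$ depends only on the set of ads in $P$.** We use downward induction on the length. Step 3 is the case of length $K$. Assume the statement for length $k+1\le K$. Let $P$ have length $k$ and underlying set $S$. Choose $i\notin S$ and put $A=S+i$.

Compare $(P,i)$ with another ordering of $A$, at the first position where they differ. The earlier ads have the same clicks in both, by Step 2. The ad that $(P,i)$ places there has strictly fewer clicks in the other ordering, by Step 2 and regularity. So there is a vector $\eta$, zero outside $A$ and positive and rapidly decreasing along $(P,i)$, for which $(P,i)$ is the unique best ordering of $A$.

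Consider a VCG equilibrium for $\theta=\mathbf 1_A+\varepsilon\eta$, with $\varepsilon>0$. By Inequalities A-4 and A-6, its ranking begins with an ordering of $A$. By the induction hypothesis, all orderings of $A$ have the same value of $G$. Efficiency therefore forces this ordering to be $(P,i)$.

The ad below $i$ has value zero, so $i$ pays nothing. Its VCG payment is thus zero, which means that
$$W(\theta^{-i})=\sum_{j\in S}\theta_jz_j,$$
where the $z_j$ are the weighted clicks along $P$. Letting $\varepsilon\to0$ gives $G(P)=W(\mathbf 1_S)$. This depends only on $S$, and completes the induction.

Finally, put $f(S)=G(P)$ for any ordering $P$ of a set $S$ with $|S|\le K$. Put $f(S)=W(\mathbf 1_N)$ for larger sets. Then Equation 1 holds with the weights of Step 1. The model is therefore sortable, and the auction is its CE auction. □
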